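# Entailment in Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A qualitative probabilistic network (QPN) stands for all the numeric models that satisfy its influences and additive synergies. Wellman asked how much these constraints imply about a query, and how hard it is to find out. I give a sound polynomial-time procedure based on a class of paths called *routes*. When the finite outcome sets are left unspecified, as in the original formulation, the procedure is complete: it returns the strongest entailed influence and synergy for every query. Variables may also be declared binary. If no zero synergy is asserted at or above the conditioning variables, completeness then persists whenever each varied variable is multi-valued or has no predecessors, and in several further cases. For the remaining queries I prove upper and lower bounds. In the cases of completeness, the criterion also determines exactly when a network forces a monotone optimal policy for all action costs.

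## 1 Inference in Qualitative Probabilistic Networks

The appeal of a qualitative model is that its conclusions hold however the missing numbers are filled in. Wellman's QPNs [14, 15] draw such conclusions by reducing nodes and reversing links. These operations lose information, so an ambiguous answer may reflect either the model or the method. Wellman [15] left open whether a different method could do better, and what the complexity of the underlying inference problem is.

Later work has supplied other procedures. Druzdzel and Henrion [2] propagate signs along active paths, and refinements of their algorithm remove several sources of needless ambiguity [7, 10]. VanderWeele and Robins [12] give sufficient conditions for monotone conditional expectations in signed causal graphs. Carter [1] points out that both link reversal and sign propagation are unsound for variables with more than two values, because stochastic dominance is not symmetric. To my knowledge, no procedure has been proved both sound and complete for QPN queries.

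Here I work directly with the class of numeric models. For unspecified outcome sets, I solve the inference problem for Wellman's whole language of influences and synergies. For networks with declared binary variables, the same criterion is exact under the conditions of Section 5. Binary variables make the problem harder, because they support valid inferences that ordinary path tracing misses. In particular, an open collider need not be able to change the sign of an influence.

## 2 Qualitative Relations and Entailment

A QPN is a directed acyclic graph whose links carry signs $+$, $-$, or $?$. Each pair of predecessors of a node also carries a synergy sign in $\{+,-,0,?\}$. Every variable has a finite, totally ordered outcome set. It is *binary* if this set has two elements and *multi-valued* if it has more. Decision variables have no predecessors and are treated as roots with arbitrary distributions. A node counts among its own ancestors.

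A quantity has sign $+$, $-$, or $0$ if it is always nonnegative, nonpositive, or zero. The sign $?$ imposes no constraint. Sign addition and multiplication are written $\oplus$ and $\otimes$. I write $\delta\sqsubseteq\delta'$, read "$\delta$ is at least as strong as $\delta'$," if $\delta\oplus\delta'=\delta'$.

**Definition 1 (models)** *A* model *of a QPN assigns a conditional probability table to each variable $c$ so that, for every nondecreasing $g$, the function $E[g(c)\mid pred(c)]$ has*

1. *differences in each predecessor $a$ of the sign $\delta_{a,c}$ of the link, and*
2. *mixed differences in each pair of predecessors $a,b$ of the synergy sign $\delta_{\{a,b\},c}$.*

*A* target *is a node without successors whose value is a real function of its predecessors, subject to the same two conditions.*

These are the usual stochastic dominance definitions of $S^\delta$ and $Y^\delta$. The value node is a target. A query $(j,K)$ about a chance variable $j$ is handled by attaching a new target to $j$ with a positive link. Thus every query concerns a target $t$ and a set $K$ of conditioning variables.

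**Definition 2 (entailed signs)** *For $k\in K$, the* entailed influence $\delta^*(k)$ *is the strongest sign of the differences of $E[t\mid K]$ in $k$ that holds in every model. For distinct $a,b\in K$, the* entailed synergy $\delta^*(a,b)$ *is defined likewise from mixed differences. Only assignments of positive probability are compared.*

Any model can be padded with unused values. Leaving the outcome sets unspecified therefore amounts to taking all variables to be multi-valued.

The completeness results use the following hypothesis. Soundness does not.

**Definition 3 (synergy condition)** *A query satisfies the* synergy condition *if all variables are multi-valued, or if no ancestor of $K$ has a pair of predecessors with synergy sign $0$.*

## 3 Example: Two Small Models

Consider first the generic decision model of [15]. A hidden state $\theta$ has a positive influence on an observation, *info*. An action raises costs and benefits, each positively synergistic with $\theta$ on value. Graphical inference concludes that *info* and the action are positively synergistic, so that the optimal action increases with the observation. By Theorem 5.3 below, this synergy is entailed exactly when *info* is binary. The outcome sets of $\theta$ and the other variables make no difference.

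For a second example, take the network

$$k\xrightarrow{+}c\xrightarrow{+}j,\qquad u\to c,\qquad u\to z\leftarrow j,$$

with $K=\{k,z\}$ and the unlabeled links ambiguous. Think of $k$ as a treatment, $j$ as a binary outcome, $u$ as frailty, and $z$ as admission to a study. The path $k\to c\leftarrow u\to z\leftarrow j$ is d-connecting, and nothing is known about the dependence induced at its two colliders. Nevertheless, the influence of $k$ on $j$ is positive. Indeed,

$$\Pr(j,z\mid k)=\sum_u \Pr(u)\Pr(j\mid k,u)\Pr(z\mid j,u)$$

increases with $k$ for the high value of $j$ and decreases for the low value.

What matters is that $c$ can reach the observation only through $j$, a node of the path itself. If $c$ is given an observed successor of its own, either sign becomes possible. The definitions of the next section make this distinction in general.

## 4 Routes

Fix $k\in K$, put $Z=K-\{k\}$, and delete all links leaving $Z$. A *path* has distinct nodes and may traverse links in either direction. A *collider* is a node into which two links of the path point. A *tail* of a node on the path is a directed path from that node to $Z$ that does not otherwise meet the path. A node of $Z$ is its own tail.

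**Definition 4 (routes)** *A* route *is a path from $k$ to $t$ whose colliders have pairwise disjoint tails. A node of a path is* sensitive *if it is a collider, or if it is a multi-valued variable into which a link of the path points. A route is* spoiled *if $k$ is sensitive or some sensitive node has a tail.*

*The sign of a spoiled route is $?$. The sign of any other route is the product of its link signs. The sum of the signs of all routes is denoted $\rho(k)$.*

The empty sum is $0$. In the second example, the only route is $k\to c\to j\to t$. It is spoiled just when $j$ is multi-valued.

The procedure takes one further precaution. A path from $k$ to $t$ is a *back-door* path if its first link points into $k$. Let $W$ be the set of nodes with a directed path to $Z$ that avoids $k$. A path is *open* if all its colliders lie in $W$.

**Definition 5 (computed sign)** *An open back-door path is* suspect *if it has a sensitive node in $W$. Put $\pi(k)=\;?$ if there is a suspect path, and $\pi(k)=\rho(k)$ otherwise.*

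## 5 Query Processing

### 5.1 Influences

The entailed sign lies between the two graphical signs. Proofs are collected in Appendix A.

**Theorem 5.1** *For every query, $\delta^*(k)\sqsubseteq\pi(k)$. Under the synergy condition, $\rho(k)\sqsubseteq\delta^*(k)$.*

The lower bound is witnessed by models in which only one route and its tails carry any dependence. The upper bound is the harder part. When $\rho(k)=\pi(k)$, it shows that interactions among the loops of a network cannot produce a sign that its singly connected subnetworks exclude.

**Proposition 5.2** *We have $\rho(k)=\pi(k)$, for every target, in each of the following cases:*

1. *$k$ is multi-valued or has no predecessors;*
2. *all variables outside $K$ are multi-valued;*
3. *$K=\{k\}$;*
4. *every non-root node of $W-Z$ has a successor in $Z$ with no other predecessor;*
5. *the network is singly connected and all variables are binary.*

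*In these cases, under the synergy condition, $\delta^*(k)=\rho(k)$.*

The first case places no restriction on the topology or on the other outcome sets. It determines exactly when the sign of the effect of a decision survives conditioning on arbitrary variables, including consequences of the decision.

The third case is the singleton query raised in [15]. If a binary $k$ and the queried variable share two independent positive causes and are otherwise unconnected, the entailed sign is $+$. By [15, Proposition 7.10], every sequence of reductions and reversals returns $?$.

### 5.2 Synergies

Synergy queries reduce to influence queries. Delete all links leaving $K$. A *cluster* is a connected component of the subgraph induced by the ancestors of $K$ in the resulting graph. The other ancestors of $t$, including $t$, are *downstream*. A cluster is *relevant* if it has a link to a downstream node.

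A variable $k\in K$ *touches* a cluster that contains $k$ or one of its original successors. Let $X_k$ consist of $k$ and the unobserved nodes of the relevant clusters that it touches. For $u\in X_k$, let $\rho(k,u)$ and $\pi(k,u)$ be the signs of Section 4 for a new target attached to $u$ by a positive link in the original network.

A *junction* of distinct nodes $u,u'$ consists of two directed paths, one from each, that first meet at their last node $w$, together with a directed path from $w$ to $t$. Original links may be used, and all nodes other than $u,u'$ must be downstream. Its sign is the synergy of the two predecessors entering $w$, multiplied by the signs of all its links except the two into $w$. Let $\tau(u,u')$ be the sum over all junctions.

**Theorem 5.3** *If some relevant cluster is touched by both $a$ and $b$, then $\delta^*(a,b)=\;?$. Otherwise,*

$$\bigoplus_{u,u'}\rho(a,u)\otimes\tau(u,u')\otimes\rho(b,u')\;\sqsubseteq\;\delta^*(a,b)\;\sqsubseteq\;\bigoplus_{u,u'}\pi(a,u)\otimes\tau(u,u')\otimes\pi(b,u'),\tag{1}$$

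*where $u\in X_a$ and $u'\in X_b$. The lower bound assumes the synergy condition.*

The two bounds agree whenever each of $a$ and $b$ falls under Proposition 5.2. Applying that proposition to networks of multi-valued variables gives the following.

**Corollary 5.4** *When outcome sets are unspecified, Theorems 5.1 and 5.3 determine the entailed influences and synergies of every query, with no restriction on the network or its signs.*

### 5.3 Decision Policies

The purpose of deriving a synergy is to constrain a policy. By a standard argument in monotone comparative statics [8, 11], nothing weaker will do if the cost of each action is unknown.

**Proposition 5.5** *Let $t$ be the value node, let $d\in K$ be a decision with no other descendant in $K$, and let $k\in K-\{d\}$. Then $\delta^*(d,k)\sqsubseteq +$ iff the largest optimal value of $d$ is nondecreasing in $k$ for every model, every assignment to the rest of $K$, and every cost function of $d$ subtracted from utility.*

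Wherever Theorem 5.3 is exact, it is therefore a necessary and sufficient graphical test for such a policy.

### 5.4 Open Questions

The results fall short of completeness in two places. First, zero synergies at or above $K$ can support additional inferences when some variables are binary. Second, a binary $k$ may have a suspect path although $\rho(k)\neq\;?$.

In the second situation, $\pi$ can be too weak. In the second example of Section 3, make $k$ binary, and condition on a binary positive successor of $k$ in place of $k$. Then $\rho$ and the entailed sign are $+$, while $\pi$ is $?$. I conjecture that $\delta^*(k)=\rho(k)$ always holds under the synergy condition, but have not proved it.

## 6 Algorithmic Complexity

A network can have exponentially many routes, but they need not be enumerated.

**Theorem 6.1** *In a network with $n$ nodes and $m$ links, $\pi(k)$ can be computed in time $O(n(n+m))$. The cluster test and the upper bound of Theorem 5.3 can be computed in time $O(n^2(n+m))$.*

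Thus the inference problem of [15], with outcome sets unspecified, is solvable in polynomial time. By contrast, deciding monotonicity for one fully specified Bayesian network is $\mathrm{coNP}^{\mathrm{PP}}$-complete [4].

## 7 Summary

Routes give a sound and complete account of influences and additive synergies in QPNs with unspecified finite outcome sets. With declared binary variables, they remain exact under the synergy condition in the cases of Proposition 5.2. In all these cases, the strongest sign is computable in polynomial time, and every invalid sign is refuted by a model whose dependencies form a singly connected network.

## A Proofs

I use Wellman's reduction rules [14, 15], which do not rely on reversal. If $d$ is the only successor of an unobserved node $c$, then averaging out $c$ gives

$$\delta'_{a,d}=\delta_{a,d}\oplus(\delta_{a,c}\otimes\delta_{c,d}),\tag{2}$$

$$\delta'_{\{a,b\},d}=\delta_{\{a,b\},d}\oplus(\delta_{\{a,b\},c}\otimes\delta_{c,d})\oplus(\delta_{b,c}\otimes\delta_{\{a,c\},d})\oplus(\delta_{a,c}\otimes\delta_{\{b,c\},d}).\tag{3}$$

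For upper bounds, we may assume that all tables are strictly positive. Mixing a table with the uniform distribution preserves its relations, so the general case follows by continuity.

By the quantile transform, each variable can be written as a function of its predecessors and an independent uniform *noise* variable. This function is nondecreasing in the noise and in every predecessor with a positive link. Reversing the order of a variable changes the signs of its incident links. In Lemmas A.1–A.4, the observed nodes $Z$ have no outgoing links.

**Lemma A.1** *Let $H$ be a connected subgraph, and let $H_Z$ be the set of its nodes with a directed path to $Z$ inside $H$. Then $H$ has a spanning tree in which every node of $H_Z$ retains such a path. On any path in this tree, the colliders belonging to $H_Z$ have pairwise disjoint tails.*

PROOF For each node of $H_Z-Z$, keep one link to a successor in $H_Z$. These links form a forest, since an undirected cycle in an acyclic digraph has a node with two outgoing links. Extend the forest to a spanning tree. A directed path from a collider starts with a link off the given path. In a tree it can neither return to that path nor meet the tail of another collider. □

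The next two lemmas treat a variable $k$ without predecessors. Let $A$ be the set of ancestors of $t$ other than $k$. Delete the nodes outside $A\cup\{k\}$ that are not ancestors of $Z$. Call each connected component of the remaining nodes outside $A\cup\{k\}$ a *sensor*. A node of $A\cup\{k\}$ *feeds* a sensor if it has a link into it.

Summing out a sensor leaves a positive factor depending on the nodes that feed it. By Lemma A.1, any two of these nodes are joined through the sensor by a path with disjoint tails inside the sensor. This path has a collider, since both end links point inward.

A *mark* is a descendant of $k$ in $A$ that feeds a sensor. For a descendant $s\in A$ of $k$, a node *dominates* $s$ if it lies on every directed path from $k$ to $s$. Let $S(s)$ be the set of ancestors of $s$ in $A$. An *exit* of a subset of $A$ is a member with a successor in $A$ outside the subset. Call $s\neq t$ *closed* if

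(i) every exit of $S(s)$ is binary and dominates $s$, and

(ii) no sensor is fed from both $S(s)$ and $A-S(s)$.

**Lemma A.2** *Suppose $k$ has no predecessors. No route is spoiled iff every mark is closed and no sensor is fed by both $k$ and a node of $A$.*

PROOF

(only if): A sensor fed by $k$ and $u\in A$, followed by a directed path from $u$ to $t$, gives a spoiled route.

Let $s$ be a mark and $a$ an exit of $S(s)$. There is a directed path $P$ from $a$ to $t$ that leaves $S(s)$ immediately and never returns. Suppose a directed path $Q$ from $k$ to $s$ avoids $a$. Follow a directed path from $a$ toward $s$ until it first meets $Q$, at $c$. Going from $k$ to $c$, back to $a$, and along $P$ gives a spoiled route. The tail of its collider $c$ continues along $Q$ and into a sensor. Hence $a$ dominates $s$.

If $a$ were multi-valued, a directed path from $k$ to $a$ followed by $P$ would be spoiled, since $a$ has a tail through $s$. This proves (i).

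Now suppose a sensor is fed by $a\in S(s)$ and $u\in A-S(s)$. Choose $a=s$ if possible. There is a path from $a$ through the sensor to $u$, and then a directed path to $t$ outside $S(s)$. If $a$ descends from $k$, prefix a directed path from $k$. Otherwise prefix $k\to\cdots\to c\leftarrow\cdots\leftarrow a$, constructed as above. In this case $a\neq s$, so the tail of $c$ ends in a different sensor. Either way we obtain a spoiled route, proving (ii).

(if): On a spoiled route, let $c$ be the first sensitive node with a tail. The route up to $c$, followed by this tail, is a directed path $Q$. Let $s$ be its last node in $A\cup\{k\}$. If $s=k$, the route passes from $k$ through a sensor to $A$, which is excluded. So $s$ is a mark.

If $c\in A$, then $c\in S(s)$. Otherwise the route returns from the sensor containing $c$ to $S(s)$, by (ii). Thus the last node $a$ of the route in $S(s)$ is $c$ or comes after $c$. By (ii), the route leaves $a$ by a link to a successor in $A-S(s)$. By (i), $a$ is binary and lies on $Q$. This forces $a=c$. But then $c$ is a binary non-collider, and is not sensitive. □

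**Lemma A.3** *If $k$ has no predecessors and every route has sign $+$, then $E[t\mid k,Z]$ is nondecreasing in $k$.*

PROOF Use induction on $|A|$, and fix values $k_0<k_1$. As in Weitz's splitting argument [13], give each successor of $k$ its own copy of $k$, and raise the copies one at a time. Routes from a copy are routes of the original network. A link into a sensor has no effect, by Lemma A.2. So assume $k$ has a single successor, which lies in $A$.

All directed paths from $k$ to a given node of $A$ have the same sign, since each extends to a positive route. After reversing some orders, all links among $k$ and its descendants in $A$ are positive.

**Ordering the closed nodes.** Let $s,s'$ be closed, with neither an ancestor of the other. The set $I=S(s)\cap S(s')$ contains the successor of $k$. A node of $I$ with no successor in $I$ has one successor in $S(s)-S(s')$ and another in $S(s')-S(s)$. It therefore dominates both $s$ and $s'$. The dominators of a node are totally ordered by ancestry, so there is just one such node $r$, and $I=S(r)$.

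Every exit of $I$ is an exit of $S(s)$ or $S(s')$. It is therefore binary and dominates $s$ or $s'$. Being an ancestor of $r$, it also dominates $r$. Property (ii) passes to intersections. Hence $r$ is closed.

Call a closed node *primary* if no other closed node dominates it. We have shown that the primary nodes form a sequence $s_1,\dots,s_q$, each an ancestor of the next. Every mark is dominated by a primary node, namely its first closed dominator.

**Coupling.** Generate configurations $\omega^0,\omega^1$ of $A$ from the unconditioned tables, with $k=k_0$ and $k=k_1$, using the same noise. Then $\omega^1\geq\omega^0$. A node can differ in the two configurations only if a predecessor does, and hence only if all its dominators do.

Let $\Lambda$ be the product of the sensor factors, and put

$$\mu=E[t\mid k_0,Z],\qquad V=(t-\mu)\Lambda.$$

Since $EV(\omega^0)=0$, it suffices to prove $E[V(\omega^1)-V(\omega^0)]\geq0$.

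If no primary node differs, then no mark differs. The factor $\Lambda$ is unchanged, so the difference is nonnegative.

Otherwise let $s_i$ be the first primary node that differs. This event is determined by the noise in $S(s_i)$. On this event all exits of $S(s_i)$ differ. They are binary, so all are low in $\omega^0$ and all are high in $\omega^1$.

By (ii), the rest of the network depends on $S(s_i)$ only through the vector $\beta$ of exit values. Let $\gamma(\beta)$ be the expectation of $t$ given $\beta$ and the observations in the sensors not fed from $S(s_i)$. In this smaller network, treat one exit as a root and hold the others fixed. Each of its routes extends to an original route by a directed path from $k$ inside $S(s_i)$. By induction, $\gamma$ is nondecreasing. Since $\mu$ is an average of its values,

$$\gamma(\text{all low})\leq\mu\leq\gamma(\text{all high}).$$

Given the noise in $S(s_i)$, the expectation of $V$ is a positive multiple of $\gamma(\beta)-\mu$. On the event in question it is therefore nonnegative for $\omega^1$ and nonpositive for $\omega^0$. Summing over $i$ completes the proof. □

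To handle an unobserved variable $v$ with predecessors, remove $v$, let its successors read a fixed value $i$, and write $E_i$ for expectation given $Z$ in the resulting network. Regard $x_i=\Pr(v=i\mid pred(v))$ as a second target. Then

$$E[t\mid v=i,Z]=E_i[t]+\frac{\mathrm{Cov}_i(x_i,t)}{E_i[x_i]}.\tag{4}$$

Lemma A.3 controls the first term. If $v$ is binary, $x_1$ has the link signs of $v$, and $x_0=1-x_1$. Consequently, if $E_1[t]\geq E_0[t]$ and $\mathrm{Cov}_i(x_1,t)\geq0$ for both $i$, then

$$E[t\mid v=1,Z]\;\geq\; E_1[t]\;\geq\; E_0[t]\;\geq\; E[t\mid v=0,Z].\tag{5}$$

The next lemma supplies the covariance inequality.

**Lemma A.4** *Let $x,y$ be targets. Let $W$ be a set of variables that contains $Z$ and is closed under taking predecessors, and call a path open if its colliders lie in $W$. Suppose every open path from $x$ to $y$ has link product $+$ and has no sensitive node in $W$. Then $\mathrm{Cov}(x,y\mid Z)\geq0$. If there is no open path, the covariance is zero.*

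PROOF The last assertion follows by applying the first to $y$ and $-y$. For the first, use induction on the number of nodes plus links. Call the nodes outside $W$ *outer*.

**Step 1: the outer nodes.** An outer node other than $x,y$ can be deleted if it has no successor, and reduced by (2) if it has one. An open path uses at most one link into that successor. Each nonzero term of (2) thus lifts it to an open path of the original network, and the hypothesis is preserved. So assume that all these nodes have at least two successors.

Any two distinct outer nodes now have disjoint directed paths to $\{x,y\}$. To find them, order the nodes topologically with $x,y$ last, and repeatedly advance the earlier of the two nodes to a successor different from the other.

It follows that all directed paths from an outer node to $\{x,y\}$ have one sign, $+$ or $-$. Indeed, suppose this holds for its successors. Any two of them, with their disjoint paths, give an open path from $x$ to $y$ through the node, and its product is $+$. After reversing some orders, all links between outer nodes are positive.

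**Step 2: the nodes of $W$.** A *crossing* is a path between distinct outer nodes with nonempty interior in $W$. By Step 1 it extends to an open path from $x$ to $y$. It therefore has product $+$ and no sensitive interior node.

Form an undirected graph $H$ from the links with at least one end in $W$, together with a new node $\infty$ joined by positive edges to all outer nodes. Call a link, or a node of $W$, *live* if it lies on a cycle through $\infty$. Apart from its two edges at $\infty$, such a cycle consists of crossings. Hence it is positive, and no live link points into a multi-valued node of $W$. Every live node has an outgoing link and so is unobserved.

If there is no live node, each component of $W$ has at most one outer neighbor. Average each component into its neighbor, using its distribution given $Z$. Now $x,y$ are nondecreasing functions of independent noise variables, and such functions have nonnegative covariance by Harris's inequality (see [3]).

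So assume there is a live node. An *escape* from a live node $v$ is a path from $v$ to an outer node with all its other nodes in $W$. Extended to $\infty$, it stays in the 2-connected block containing $v$ and $\infty$, so all its links are live. In a 2-connected signed graph, if all cycles through one node are positive, then all cycles are positive [6]. Thus all escapes from $v$ have the same sign.

**Step 3: some live node has no collider on any escape.** A *pocket* of a live node $c$ is a pair $(R,s)$, with $s\neq c,\infty$ and $R\subseteq W-\{c,s\}$, such that

- $pred(c)\subseteq R\cup\{s\}$,
- all neighbors of $R$ lie in $R\cup\{c,s\}$, and
- $R\cup\{c\}$ is connected.

Every collider $c$ of an escape is live and has a pocket. Two paths in $H-c$ from $pred(c)$ to $\infty$, disjoint except at $\infty$, would give a crossing with collider $c$. By Menger's theorem, one node $s\neq\infty$ meets all paths from $pred(c)$ to $\infty$ in $H-c$. Let $R$ consist of the nodes reachable from $pred(c)-\{s\}$ in $H-\{c,s\}$.

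It now suffices to show that if $v$ has a pocket $(R,s)$ and an escape from $v$ has a collider $c$, then $c$ has a pocket with more than $|R|$ nodes. Repeating this step must terminate.

Take a pocket $(R',s')$ of $c$. The part of the escape after $c$ stays in $R'$ until it reaches $s'$. The part before $c$ avoids $s'$, so it lies in $R'$. In particular $v\in R'$. Put $U=R\cup R'$. Its outside neighbors are among $c,s,s'$, and there are at least two of them because $v$ is live.

Suppose $c\in R$. The part of the escape after $c$ avoids $v$, so it stays in $R$ until it reaches $s$. Either $s=s'$, or the earlier of these nodes lies in $U$. In both cases $U$ has at most one outside neighbor, a contradiction. Hence $c\notin U$.

If $s'\notin R$, the connected set $R\cup\{v\}$ avoids $c,s'$ and meets $R'$. It is therefore contained in $R'$, and $(R',s')$ is the larger pocket. If $s'\in R$, the outside neighbors of $U$ are exactly $c$ and $s$, and $(U,s)$ is the larger pocket.

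**Step 4: conditioning.** Take $v$ from Step 3, ordered so that its escapes are positive. An open path from $v$ to $x$ is an escape followed by a directed path. It has product $+$ and no sensitive node in $W$. Every node with a tail lies in $W$, so Lemma A.3 shows that $E_i[x]$ is nondecreasing in $i$.

The inductive hypothesis applies to the targets $x_i$ and $x$, with $v$ and $y$ removed and with $W-\{v\}$ in place of $W$. If $v$ is binary, we obtain (5). If $v$ is multi-valued, no escape starts with a link into $v$, so the covariance in (4) is zero. In both cases $E[x\mid v,Z]$ is nondecreasing in $v$. The same holds for $y$. Finally,

$$\mathrm{Cov}(x,y\mid Z)=E\big[\mathrm{Cov}(x,y\mid v,Z)\mid Z\big]+\mathrm{Cov}\big(E[x\mid v,Z],E[y\mid v,Z]\mid Z\big).$$

The first term is nonnegative by induction, since observing $v$ deletes at least one link and keeps the observed set inside $W$. The second is the covariance of two nondecreasing functions of one variable. □

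**Theorem 5.1** *For every query, $\delta^*(k)\sqsubseteq\pi(k)$. Under the synergy condition, $\rho(k)\sqsubseteq\delta^*(k)$.*

PROOF

(upper bound): By considering $t$ and $-t$, it suffices to prove monotonicity when $\pi(k)\sqsubseteq+$. Apply (4) with $v=k$. The term $E_i[t]$ is nondecreasing by Lemma A.3. No back-door path is suspect, so every open one is free of colliders and is a route of sign $+$. If $k$ is binary, Lemma A.4 gives (5). If $k$ is multi-valued, such a route would be spoiled, so there is none and the covariances in (4) vanish.

(lower bound): As in the completeness proof for d-separation [5], let the tables ignore every link outside one route and its chosen tails. Unless stated otherwise, a variable takes only its extreme values, written $0$ and $1$, and its successors read the indicator of its top value. Call a table *additive* if

$$\Pr(v=1\mid pred(v))=\alpha+\sum_u\beta_u u,$$

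with values in $(0,1)$ and a nonzero coefficient of a permitted sign on each retained link. Give $t$ the same form. Additive tables satisfy every synergy constraint.

Given $Z$, the non-colliders of the route form a chain of positive $2\times2$ factors, with positive weights on the nodes. The sign of the influence of $k$ on $t$ is the product of the signs of the determinants. An ordinary link contributes the sign of its coefficient. A collider $c$ between $a$ and $b$ contributes the factor

$$L(a,b)=\lambda_0+(\lambda_1-\lambda_0)\Pr(c=1\mid a,b),$$

where $\lambda_i$ is the likelihood, given $c=i$, of the observation ending its tail. Changing that observation changes the sign of $\lambda_1-\lambda_0\neq0$. For an additive table, $\det L=-(\lambda_1-\lambda_0)^2\beta_a\beta_b\neq0$.

An unspoiled route thus realizes its sign strictly, and realizes both signs if it has a $?$ link. For a spoiled route, we obtain both signs as follows. At a collider, first rename the values of $a,b$ so that both links permit $+$.

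**case 1: a collider has a nonzero synergy sign.** Use $\Pr(c=1\mid a,b)=\frac14+\frac12ab$ or $\frac14+\frac12\max(a,b)$, whichever the synergy permits. Then $\det L$ is nonzero and changes sign with $\lambda_1-\lambda_0$.

**case 2: a collider has synergy zero.** All variables are multi-valued, by the synergy condition. Give $c$ three values, with $\Pr(c\geq\text{middle})=\frac12+\frac a8$ and $\Pr(c=\text{top})=\frac14+\frac b8$. Copy its value along the tail, reversing the order at negative links. Observing the middle value gives $L=\frac14+\frac a8-\frac b8$, whose determinant is positive. The additive model gives a negative one.

**case 3: there is no collider.** Let $v$ be a multi-valued node spoiling the route, with incoming link $p\to v$. On three of its values, give $v$ the distributions $(.6,.2,.2)$ and $(.2,.6,.2)$, assigned to the values of $p$ as the link permits. If $v=k$, the likelihood ratios $\frac13,3,1$ give differences of both signs. Otherwise let the next route node read whether $v$ is at its top value, and let an additive tail read whether $v$ is above its bottom value. The resulting determinant is $\pm.08\,\lambda_1(\lambda_0-\lambda_1)$, which changes sign with the observation. □

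**Proposition 5.2** *In each of the five listed cases, $\rho(k)=\pi(k)$.*

PROOF We must obtain a spoiled route from a suspect path. No such path exists if $k$ has no predecessors or if $Z$ is empty. In cases 4 and 5, the sensitive nodes in $W$ have disjoint tails, so the path is itself a spoiled route.

For the other cases, let $H$ consist of the suspect path and a directed path to $Z$, avoiding $k$, from each collider. A node outside $H_Z$ has at most one incoming link in $H$. So the tree of Lemma A.1 contains a back-door route $P$. It is spoiled if $k$ is multi-valued or if it has a collider.

It remains to treat case 2 when $P$ has no collider. Some link of $P$ points into a node $v\in W$. This holds by hypothesis if $P$ is the suspect path, and otherwise because $P$ uses an added link. Follow a directed path from $v$ to $Z$ avoiding $k$, and let $v'$ be its last node on $P$. By acyclicity, $v'$ is not the source of the two directed halves of $P$. Thus $v'$ has an incoming link on $P$, is unobserved and hence multi-valued, and has a tail. □

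**Theorem 5.3** *If some relevant cluster is touched by both $a$ and $b$, then $\delta^*(a,b)=\;?$. Otherwise (1) holds, with the lower bound subject to the synergy condition.*

PROOF

**case 1: a relevant cluster is touched by both.** Take a spanning tree of the cluster from Lemma A.1, with $K$ as the observed set. Add a directed path to $t$ through downstream nodes. For each of $a,b$ outside the cluster, add one of its links into the cluster. Consider additive models on the resulting tree, with the rest of $K$ fixed.

The tree paths from $a$ to $b$ and from $a$ to $t$ have disjoint tails at their colliders. By the determinant calculation above, $a$ and $b$ are generically dependent given the rest of $K$, and $E[t\mid K]$ generically depends on $a$ when $b=1$. Each assertion says that a polynomial in the parameters is nonzero, as is seen by setting the coefficients outside the path and its tails to zero.

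Fix all parameters generically, except for a vector $\theta$ chosen as follows. If $a$ is in the cluster, $\theta$ is the coefficient vector of its table, and $\theta_0$ represents the constant table $1$. The observations $a=1$ and $a=0$ then contribute $\theta$ and $\theta_0-\theta$. If $a$ enters by a link with coefficient $\beta$, its two values correspond to $\theta=(1,\beta)$ and $\theta_0=(1,0)$.

In either case the conditional expectation of $t$ is a ratio $N_b/D_b$ of linear forms in this vector. Put

$$\Delta=\frac{N_1}{D_1}-\frac{N_0}{D_0}.$$

Suppose the mixed difference vanishes for every admissible $\theta$. Then $\Delta(\theta)=\Delta(\theta_0)$. In the first case this follows from $\Delta(\theta)=\Delta(\varepsilon\theta)=\Delta(\theta_0-\varepsilon\theta)$ as $\varepsilon\to0$. So $\Delta$ equals a constant $h$ on an open cone, and

$$D_0(N_1-hD_1)=N_0D_1$$

identically. The forms $D_0,D_1$ are not proportional, since $a$ and $b$ are dependent. Hence $D_1$ divides $N_1-hD_1$. This makes the expectation independent of $a$ when $b=1$, a contradiction.

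Some additive model therefore has a nonzero mixed difference. Replacing every variable $v$ by $1-v$, and $t$ by $1-t$, gives an additive model with the same link signs and the opposite mixed difference.

**case 2: no relevant cluster is touched by both.** Delete the nodes that are neither downstream nor in a cluster. Reduce the downstream nodes other than $t$ in reverse topological order. This leaves a function $\Phi$ of the cluster nodes, including those of $K$.

At each stage, the influence sign of a remaining node on $t$ is the sum over directed paths through reduced nodes, and the synergy sign of a pair is the sum over junctions through reduced nodes. This follows inductively from (2) and (3). The four terms of (3) count the junctions that avoid $c$, meet at $c$, or have $c$ immediately after exactly one starting node. So $\Phi$ has mixed differences of sign $\tau(u,u')$.

Given $K$, the clusters are independent, and the distribution of each depends only on the variables touching it. Average $\Phi$ over the relevant clusters touched by neither $a$ nor $b$. For $a_0<a_1$ and a fixed value $\xi$ of $X_b$, put

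$$\psi(\xi)=E[\Phi(X_a,\xi)\mid a_1]-E[\Phi(X_a,\xi)\mid a_0],$$

with the other observations understood. These expectations do not depend on the observed value of $b$.

An increment of $\Phi$ in the coordinate $u'\in X_b$ is a target with predecessors $u\in X_a$ and signs $\tau(u,u')$. By Theorem 5.1, the corresponding increment of $\psi$ has sign $\bigoplus_u\pi(a,u)\otimes\tau(u,u')$. Applying Theorem 5.1 again, to $b$ and the target $\psi$, gives the upper bound.

For the lower bound, choose a route for $(a,u)$, a junction of $u,u'$ with nonzero sign, and a route for $(b,u')$. Apart from $a$, $b$, and the auxiliary targets, the routes and their tails lie in the clusters of $u$ and $u'$. The three parts can therefore be quantified separately. Use the models of Theorem 5.1 on the routes. Use additive tables on the junction, with a small product term of a permitted sign at its meeting node. The mixed difference is then the product of the two route effects and the junction coefficient, so every sign on the left of (1) is realized. □

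**Proposition 5.5** *For a decision $d$ with no other descendant in $K$, positive synergy with $k$ on value is entailed iff the largest optimal decision is nondecreasing in $k$ for all models and action costs.*

PROOF Nonnegative mixed differences survive the subtraction of a function of $d$. They ensure that a higher action weakly preferred to a lower one stays so as $k$ rises. Hence the largest optimum is nondecreasing.

Conversely, suppose the gain from replacing $d_0$ by $d_1>d_0$ is strictly smaller at $k_1$ than at $k_0<k_1$. Put the cost difference strictly between the two gains, and make all other actions prohibitively costly. The unique optimum then falls from $d_1$ to $d_0$. □

**Theorem 6.1** *The sign $\pi(k)$ is computable in time $O(n(n+m))$, and the cluster test and synergy upper bound in time $O(n^2(n+m))$.*

PROOF For routes that start with a link out of $k$, delete the links into $k$ and apply Lemma A.2. Dominators are found by deleting each node in turn and searching from $k$. Each mark is then tested in linear time. If no route is spoiled, one topological pass sums the signs of the directed paths.

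For back-door paths, delete the links out of $k$ instead. Let $M$ be the digraph obtained by making the links within $W$ traversable in both directions. An open path that leaves $W$ continues as a directed path to its endpoint. Hence a suspect path with collider $v\in W$ exists iff $M-v$ has disjoint paths from two predecessors of $v$ to $k$ and $t$. For multi-valued $v\in W$, we also test for disjoint paths in $M$ starting at $v$ and at a predecessor of $v$. Each test takes two flow augmentations.

If no path is suspect, the back-door routes are exactly the collider-free back-door paths. We sum their signs by the two-path recursion of Perl and Shiloach [9]. Order the nodes topologically with $k,t$ last. Let $\sigma(u,u')$, symmetric in its arguments, be the sum of the link products over pairs of disjoint directed paths from $\{u,u'\}$ to $\{k,t\}$. Then $\sigma(k,t)=+$, and for any other pair with $u$ earlier than $u'$,

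$$\sigma(u,u')=\bigoplus_{u\to c,\;c\neq u'}\delta_{u,c}\otimes\sigma(c,u').$$

Sum $\delta_{u,c}\otimes\delta_{u,c'}\otimes\sigma(c,c')$ over all nodes $u$ and distinct successors $c,c'$. If $k$ is multi-valued, replace a nonzero result by $?$. All of these steps take $O(n(n+m))$ time.

For synergies, the clusters are found in linear time, and rules (2) and (3) compute $\tau$ in time $O(n^3)$. The upper bound in (1) then requires $O(n)$ influence computations. □

## References

[1] J. S. Carter. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

[2] M. J. Druzdzel and M. Henrion. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of AAAI-93*, pages 548–553, 1993.

[3] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474, 1967.

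[4] L. C. van der Gaag, H. L. Bodlaender, and A. Feelders. Monotonicity in Bayesian networks. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2004.

[5] D. Geiger and J. Pearl. On the logic of causal models. In *Proceedings of the Workshop on Uncertainty in Artificial Intelligence*, 1988.

[6] F. Harary. On local balance and N-balance in signed graphs. *Michigan Mathematical Journal*, 3:37–41, 1955.

[7] F. van Kouwen, S. Renooij, and P. Schot. Inference in qualitative probabilistic networks revisited. *International Journal of Approximate Reasoning*, 50:708–720, 2009.

[8] P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62:157–180, 1994.

[9] Y. Perl and Y. Shiloach. Finding two disjoint paths between two pairs of vertices in a graph. *Journal of the ACM*, 25:1–9, 1978.

[10] S. Renooij, L. C. van der Gaag, and S. Parsons. Propagation of multiple observations in QPNs revisited. In *Proceedings of the European Conference on Artificial Intelligence*, pages 665–669, 2002.

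[11] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[12] T. J. VanderWeele and J. M. Robins. Properties of monotonic effects on directed acyclic graphs. *Journal of Machine Learning Research*, 10:699–718, 2009.

[13] D. Weitz. Counting independent sets up to the tree threshold. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 140–149, 2006.

[14] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

[15] M. P. Wellman. Graphical inference in qualitative probabilistic networks. *Networks*, 20:687–701, 1990. Extended version: WRDC-TR-90-6002.
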